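# Hierarchical Entity Resolution by Inference Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strategy for hierarchical entity resolution does two things: it chooses triplet queries, and it infers answers so that it need not pay for them. We ask how much inference can do by itself. The strategy `Shuffle` visits all triples of the $n$ records in random order and skips those whose answer is already implied. We prove that on every hierarchy, whatever its degrees and entity sizes, it asks $O(\mathrm{OPT}+n\log^2 n)$ queries in expectation. Here OPT is the cost of the best strategy tuned to the shape of that hierarchy. The additive term is tight in general, and it disappears for shallow hierarchies. The result requires global inference. An engine that combines at most $k$ known sub-hierarchies at a time, however often, costs $\Omega(n^2/(k+\log n))$ queries on every hierarchy without duplicates. On balanced binary hierarchies we determine the cost within a logarithmic factor for every $k$.

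## 1 INTRODUCTION

Galhotra, Firmani, Saha and Srivastava [14] introduced *hierarchical entity resolution* (ER), in which records are grouped into entities and entities into nested types. An oracle reports whether two records refer to the same entity, and which two of three records are closest. We write $ab|c$ when $a$ and $b$ are closest.

Consider three bulbs $a_1,a_2,a_3$, three laptops $b_1,b_2,b_3$, and the answers
$$a_1a_2|b_1,\qquad a_2a_3|b_3,\qquad b_1b_2|a_3,\qquad b_2b_3|a_1 .$$
No three of them imply anything about another triple. Together, they put all bulbs in one branch of the root and all laptops in another, which settles all 18 triples that mix the two kinds. The example looks contrived. We show that deductions of this global kind are the source of almost all the value of random queries.

**Related problems.** In flat ER, inference is transitivity, and the standard strategies scan the pairs and skip those already decided [20, 21]. For hierarchies, the efficient strategies instead steer their queries, typically by searching for the position of one record at a time [6, 12, 17]. The workflow of [14] has both a query selector and an inference module. That paper describes two inference engines: one merges stored hierarchies in pairs (its Section 5), and one solves a global constraint problem (its Appendix B). Its Appendix A also mentions a baseline that scans the triples and skips the inferable ones.

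**Limitations of existing results.** We know of no analysis of this baseline, and no comparison of the two engines by the number of queries they save. Rules of bounded order are known to miss some consequences [8], but that alone does not say whether the missed consequences matter.

**Our contributions.** We isolate inference by making the order of the triples uniformly random.

- With complete inference, the cost is $O(n\log^2 n)$ on every binary hierarchy, and this is tight for caterpillars.
- On an arbitrary hierarchy of average depth $h$, the cost is $O(\mathrm{OPT}+n\min\{h,\log^2 n\})$. Without similarity scores, choosing queries therefore gains only a constant factor on hierarchies of bounded depth.
- With pairwise merging, the cost is $\Omega(n^2/\log n)$ on every hierarchy without duplicates. To reach $n\,\mathrm{polylog}\,n$ queries, the engine must combine $n/\mathrm{polylog}\,n$ sub-hierarchies in a single step.

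**Outline.** Section 2 defines the problem and Section 3 gives the strategy. Section 4 describes what can and cannot be inferred, and Section 5 states the bounds. Section 6 discusses related work. All proofs are in the appendices.

## 2 PROBLEM DEFINITION

Let $V$ be a set of $n\ge 3$ records.

*Definition 2.1 (Hierarchy).* A hierarchy $H$ is a rooted tree with leaf set $V$ in which every internal node has at least two children. Each internal node is a *type* or an *entity*, and all children of an entity are leaves. $H$ is *duplicate-free* if it has no entity node.

This is the model of [14] with one-record entities left implicit. For a node $v$, let $L_v$ be the set of records below it, and let $N_v=|L_v|$. The *branches* of $v$ are the sets $L_u$ for its children $u$. Their sizes are $n_{v,1}\ge\dots\ge n_{v,d_v}$. We use two parameters:
$$M(H)=\sum_{\text{types }v}\ \sum_{j=2}^{d_v}(j-1)\,n_{v,j},\qquad h(H)=\frac1n\sum_{\text{internal }v}N_v .$$
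The second is the average depth of a record.

*Example 2.2.* A binary hierarchy has $M\le n\log_2 n$. A root type with $d$ equally large entities as children has $M=n(d-1)/2$.

*Definition 2.3 (Oracles).* An *equality query* on $a,b$ tells whether their lowest common ancestor $\mathrm{lca}(a,b)$ is an entity. A *triplet query* on $\{a,b,c\}$ returns the *resolved* answer $ab|c$ if $\mathrm{lca}(a,b)$ is strictly below $\mathrm{lca}(a,b,c)$, and likewise for the other two pairs. If no pair qualifies, it returns *fan*. The oracles do not err.

To *probe* a triple is to ask its triplet query and, after a fan, one equality query on two of its records. The *answer* of a triple is thus one of five: three resolved answers, a type fan, or an entity fan.

*Definition 2.4 (Inference).* For a set $Q$ of triples, $\mathrm{cl}(Q)$ is the set of triples that have the same answer in all hierarchies agreeing with $H$ on $Q$.

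*Definition 2.5 ($k$-wise inference).* Let $k\ge2$. Initially the triples of $Q$ are known. A set of records is *solved* if all its triples are known. A step selects at most $k$ solved sets, takes the set $Q'$ of triples lying inside one of them, and makes $\mathrm{cl}(Q')$ known. The triples obtainable in any number of steps form $\mathrm{cl}_k(Q)$.

The global engine of [14] corresponds to $\mathrm{cl}$. The operator $\mathrm{cl}_2$ includes everything that merging two stored hierarchies at a time can deduce.

*Definition 2.6 (Benchmark).* Consider strategies that use the two oracles, have no similarity scores, and are correct on all hierarchies. $\mathrm{OPT}(H)$ is the least expected number of queries of such a strategy on a uniformly random relabelling of $H$. The strategy may be designed for the shape of $H$.

**Problem 1 (Value of inference).** *Suppose that triples are offered in random order and only the inferable ones are skipped. How does the cost compare with $\mathrm{OPT}(H)$, and how does it depend on the inference engine?*

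## 3 OVERVIEW

**Algorithm 1** `Shuffle`

```
1: Q ← ∅
2: for each triple t of V, in uniformly random order, do
3:     if t ∉ cl(Q) then probe t and add it to Q
4: build the tree from the answers of all triples
5: ask an equality query at each node with exactly two records
```

`Shuffle`$_k$ uses $\mathrm{cl}_k$ in line 3. We write $\mathrm{cost}(H)$ and $\mathrm{cost}_k(H)$ for the expected numbers of queries. Both strategies are always correct, because the answers of all triples determine the tree and the label of every node with at least three records.

**Running time.** The test $t\in\mathrm{cl}(Q)$ takes polynomial time: try the five answers for $t$ and check each for consistency. To check consistency, group the records into classes connected by entity fans. We may assume that the entities are exactly the non-singleton classes, since splitting an entity along these classes changes no recorded answer. Answers that meet a class more than once can be checked directly. After contracting the classes, the others are tested by the algorithm of Ng and Wormald [18].

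**Results overview.** We let the triples arrive at random times. The cost then equals, up to a constant factor and $O(n)$, the sum over all triples of the expected time at which they become inferable. Two kinds of large certificate bound these times from above. For $k$-wise inference, we show that random triples are locally too sparse for deductions to spread.

## 4 INFERENCE

Fix a set $Q$ of triples. Throughout, $H'$ denotes any hierarchy that agrees with $H$ on $Q$, and $\mathrm{lca}'$ refers to $H'$.

*Definition 4.1 (Linked pair).* For disjoint nonempty sets $A,B\subseteq V$, the graph $G(A;B)$ has vertex set $A$, and an edge $aa'$ whenever $\{a,a',b\}\in Q$ for some $b\in B$. The pair $(A,B)$ is *linked* if $G(A;B)$ and $G(B;A)$ are both connected.

The bulbs and laptops of Section 1 form a linked pair. The next lemma adapts the two-component criterion of Bryant [7] to fans.

**Lemma 4.2.** *Let $X$ be a branch of a node $v$ of $H$. Let $(A,B)$ be linked, with $A\subseteq X$ and $B\subseteq L_v\setminus X$. Then one branch of $\mathrm{lca}'(A\cup B)$ contains $A$ and avoids $B$.*

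Linked pairs appear too late at very unbalanced nodes. There we use the records that hang off a long path.

**Lemma 4.3.** *Let $u$ be a node, $c\notin L_u$, and $v=\mathrm{lca}(u,c)$. List $L_v\setminus L_u$ as $z_1=c,z_2,\dots,z_g$ so that the depth of $\mathrm{lca}(z_i,u)$ is non-decreasing. Call $z_1$ reached. Call $z_j$ reached if $\{z_i,z_j,y\}\in Q$ for some reached $z_i$ with $i<j$ and some $y\in L_u$. Let $Z$ be the set of reached records. If $G(L_u;Z)$ is connected, then $\{a,b,c\}\in\mathrm{cl}(Q)$ for all distinct $a,b\in L_u$.*

In the other direction, sets that overlap sparsely do not constrain each other. For binary trees this is due to Huber, Moulton and Steel [16]. We need a version that also preserves fans.

**Lemma 4.4.** *Let $B_1,\dots,B_r\subseteq V$ have at least three records each, and suppose that*
$$\Big|\bigcup_{i\in I}B_i\Big|\ \ge\ 2+\sum_{i\in I}(|B_i|-2)\qquad\text{for all nonempty } I\subseteq\{1,\dots,r\}.$$
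*For any duplicate-free hierarchies $H_i$ on the sets $B_i$, some hierarchy on $V$ agrees with every $H_i$ on all triples of $B_i$.*

## 5 THEORETICAL ANALYSIS

All implied constants are absolute. Give each triple an independent Poisson clock of rate 1, and process the triples in the order of their first rings. Let $R_\theta$ be the set of triples that have rung by time $\theta$. Let $T_t$ be the first time at which $t\in\mathrm{cl}(R_\theta)$. When we analyze `Shuffle`$_k$, we define $T_t$ with $\mathrm{cl}_k$ instead.

**Lemma 5.1.** *The probability that $t$ is probed equals $\mathbb E\,T_t$. Hence the cost lies between $\sum_t\mathbb E\,T_t$ and $2\sum_t\mathbb E\,T_t+n/2$.*

### 5.1 Query Complexity

**Theorem 5.2.** *For every hierarchy $H$,*
$$\mathrm{cost}(H)=O\big(M(H)+n\min\{h(H),\log^2 n\}\big).$$

### 5.2 Hardness

No choice of queries avoids the first term.

**Theorem 5.3.** *For every hierarchy, $\mathrm{OPT}(H)=\Omega(M(H)+n)$. If $H$ is duplicate-free, then also $\mathrm{OPT}(H)=\Omega(n\log n)$.*

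Combining the two theorems gives the following.

**Corollary 5.4.** *Always, $\mathrm{cost}(H)=O(\mathrm{OPT}(H)+n\log^2n)$. Moreover, $\mathrm{cost}(H)=O(\mathrm{OPT}(H))$ in each of these cases:*

- *$h(H)=O(1)$;*
- *$H$ is duplicate-free and $h(H)=O(\log n)$;*
- *$M(H)\ge n\log^2 n$.*

*For every duplicate-free $H$, $\mathrm{cost}(H)=O(\mathrm{OPT}(H)\log n)$.*

The last bound is attained. The *caterpillar* is the duplicate-free hierarchy on $\{1,\dots,n\}$ with $ij|l$ whenever $i<j<l$. Insertion recovers it with $O(n\log n)$ queries [12, 14].

**Theorem 5.5.** *On the caterpillar, `Shuffle` costs $\Theta(n\log^2n)$. If the random order is replaced by a worst-case order, it makes at least $\binom{n-1}{2}$ probes.*

### 5.3 Bounded Merging

**Theorem 5.6.** *Let $k\ge2$, possibly depending on $n$.*

*(a) For every duplicate-free hierarchy $H$,*
$$\mathrm{cost}_k(H)=\Omega\Big(\frac{n^2}{k+\log n}\Big).$$

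*(b) For the perfectly balanced duplicate-free binary hierarchy,*
$$\mathrm{cost}_k(H)=O\Big(\frac{n^2\log k}{k}+n\log^2 n\Big).$$

On the balanced hierarchy, these bounds and Theorem 5.3 determine $\mathrm{cost}_k$ within a factor $O(\log n)$ for every $k$. There, complete inference costs $\Theta(n\log n)$, while pairwise merging costs $\Omega(n^2/\log n)$.

Part (a) concerns the random order. It is not a lower bound for the `Hero` strategy of [14], which selects its queries.

## 6 RELATED WORK

**Hierarchy construction.** With chosen queries, binary hierarchies take $\Theta(n\log n)$ triplets [12, 17], and hierarchies of degree $d$ take $\Theta(nd\log_d n)$ in the worst case [6]. The lower bound $\Omega(\sum_v d_v^2)$ of [14, Lemma C.12] holds for each instance. Theorem 5.3 uses that argument and strengthens the bound by accounting for branch sizes. Random triplets or quartets are known to yield a tree that predicts most answers [4, 5]. Our task is harder, because a query may be skipped only when every consistent hierarchy gives the same answer.

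**Inference.** The graph test for consistency is due to Aho et al. [1]. Bryant and Steel [7, 8] studied the closure of resolved triples, and showed that irreducible rules of arbitrarily high order exist. Hellmuth and Seemann [15] found a matroid structure and a faster closure algorithm. These results concern a given set of triples, whereas we measure how fast the closure of a random set grows. Closest to Theorem 5.6(a) are the flexibility theorem of [16] and the locally compatible random quartet sets of Alon, Snir and Yuster [3]. Neither treats repeated inference.

**Oracle based querying techniques.** `Shuffle` is the selective sampler of Cohn, Atlas and Ladner [10], applied to hierarchies. Random orders for flat ER appear in [20].

**Random structures.** Linked pairs resemble the mutually connected components of interdependent networks [9]. The reached set of Lemma 4.3 grows like reachability in a random acyclic digraph [19]. Examining the first large merge is an idea of Aizenman and Lebowitz [2]. The scale $n^2/\log n$ also appears as the threshold for propagation connectivity of random triple systems [11].

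## 7 CONCLUSION

Complete inference makes a random order of queries nearly as good as the best order for the shape of the hierarchy. Bounded merging can lose a factor of almost $n$. Two questions remain open: the logarithmic gap in Theorem 5.6, and whether the global certificates can be made to tolerate oracle errors.

## REFERENCES

[1] A. Aho, Y. Sagiv, T. Szymanski, J. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.*, 1981.

[2] M. Aizenman, J. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 1988.

[3] N. Alon, S. Snir, R. Yuster. On the compatibility of quartet trees. *SODA*, 2014.

[4] D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.

[5] D. Avdiukhin et al. Tree learning: optimal algorithms and sample complexity. arXiv:2302.04492, 2023.

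[6] G. Brodal, R. Fagerberg, C. Pedersen, A. Östlin. The complexity of constructing evolutionary trees using experiments. *ICALP*, 2001.

[7] D. Bryant. *Building trees, hunting for trees, and comparing trees.* PhD thesis, University of Canterbury, 1997.

[8] D. Bryant, M. Steel. Extension operations on sets of leaf-labelled trees. *Adv. Appl. Math.*, 1995.

[9] S. Buldyrev, R. Parshani, G. Paul, H. E. Stanley, S. Havlin. Catastrophic cascade of failures in interdependent networks. *Nature*, 2010.

[10] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[11] A. Coja-Oghlan, M. Onsjö, O. Watanabe. Propagation connectivity of random hypergraphs. *Electron. J. Combin.*, 2012.

[12] E. Emamjomeh-Zadeh, D. Kempe. Adaptive hierarchical clustering using ordinal queries. *SODA*, 2018.

[13] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.

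[14] S. Galhotra, D. Firmani, B. Saha, D. Srivastava. Hierarchical entity resolution using an oracle. Manuscript with appendices, whose numbering we follow. A version appeared in *SIGMOD*, 2022.

[15] M. Hellmuth, C. Seemann. The matroid structure of representative triple sets and triple-closure computation. arXiv:1707.01667, 2017.

[16] K. Huber, V. Moulton, M. Steel. Phylogenetic flexibility via Hall-type inequalities and submodularity. *Bull. Math. Biol.*, doi:10.1007/s11538-018-0419-1.

[17] S. Kannan, E. Lawler, T. Warnow. Determining the evolutionary tree using experiments. *J. Algorithms*, 1996.

[18] M. Ng, N. Wormald. Reconstruction of rooted trees from subtrees. *Discrete Appl. Math.*, 1996.

[19] K. Simon, D. Crippa, F. Collenberg. On the distribution of the transitive closure in a random acyclic digraph. *ESA*, 1993.

[20] N. Vesdapunt, K. Bellare, N. Dalvi. Crowdsourcing algorithms for entity resolution. *PVLDB*, 2014.

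[21] J. Wang, G. Li, T. Kraska, M. Franklin, J. Feng. Leveraging transitive relations for crowdsourced joins. *SIGMOD*, 2013.

## A INFERENCE

Let $S$ have at least two records, and let $C$ be a branch of $\mathrm{lca}'(S)$. Then $S\not\subseteq C$. For a triple $\{x,y,z\}\in Q$ inside $S$, two rules hold:

- **(R1)** If its answer is $xy|z$ and $x\in C$, then $y\in C$.
- **(R2)** If its answer is not $xy|z$ and $x,y\in C$, then $z\in C$.

**Proof of Lemma 4.2.** Take $S=A\cup B$. Every edge of $G(A;B)$ comes from an answer $aa'|b$. By (R1), $A$ lies in one branch $C$. Every edge $bb'$ of $G(B;A)$ comes from a triple $\{a,b,b'\}$ with $\mathrm{lca}(a,b)=\mathrm{lca}(a,b')=v$. Its answer is neither $ab|b'$ nor $ab'|b$. By (R2), $C$ contains all of $B$ or none of it, and the first is impossible. □

**Proof of Lemma 4.3.** Take $S=L_u\cup Z$. By (R1), $L_u$ lies in one branch $C$. Suppose that $c\in C$. For $i<j$ and $y\in L_u$, the record $z_j$ is below $\mathrm{lca}(z_i,y)$, so the answer of $\{z_i,z_j,y\}$ is not $z_iy|z_j$. Induction with (R2) gives $Z\subseteq C$, a contradiction. Hence $c\notin C$, and $H'$ answers $ab|c$. □

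**Proof of Lemma 4.4.** By induction on $|S|$, we build a hierarchy on each nonempty $S\subseteq V$ that agrees with every $H_i$ on the triples of $B_i\cap S$. A single record is trivial, so let $|S|\ge2$ and $I=\{i:|B_i\cap S|\ge3\}$. For $i\in I$, the branches of the lowest common ancestor of $B_i\cap S$ in $H_i$ divide this set into $e_i\ge2$ nonempty *parts*.

Start from the partition of $S$ into singletons. First merge classes so that every part lies in one class. This takes at most $|B_i\cap S|-e_i$ pairwise merges for index $i$. Then, whenever two parts of some $B_i\cap S$ lie in one class, merge the classes of all its parts. This takes at most $e_i-2$ further merges for index $i$.

If $I\neq\emptyset$, the hypothesis gives
$$2+\sum_{i\in I}(|B_i|-2)\ \le\ |S|+\sum_{i\in I}|B_i\setminus S| .$$
So the number of merges is at most $\sum_{i\in I}(|B_i\cap S|-2)\le|S|-2$, and at least two classes remain. Make them the branches of a new type node and recurse on each.

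Each $B_i\cap S$ with $i\in I$ either lies in one class or has its parts in distinct classes. A triple of it that meets several classes therefore gets its correct answer at the new node. The other triples get theirs by induction. □

## B THEORETICAL ANALYSIS

**Proof of Lemma 5.1.** Both $\mathrm{cl}$ and $\mathrm{cl}_k$ are monotone and idempotent. So the triples probed by time $\theta$ have the same closure as $R_\theta$. Let $\tau$ be the first ring of $t$. Let $\sigma\le\infty$ be the first time at which $t$ is in the closure of $R_\theta\setminus\{t\}$. These times are independent, $t$ is probed exactly when $\tau<\sigma$, and $T_t=\min\{\tau,\sigma\}$. Given $\sigma$, both $\Pr[\tau<\sigma]$ and $\mathbb E\min\{\tau,\sigma\}$ equal $1-e^{-\sigma}$. □

### B.1 Query Complexity

The graphs $G(A;B)$ now refer to $Q=R_\theta$. A given set of $q$ triples misses $R_\theta$ with probability $e^{-\theta q}$. A *majority* of a set is a subset with more than half of its elements.

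**Claim 1.** *Let $X,Y$ be disjoint and nonempty, let $\lambda=\theta|X||Y|$, and fix at most three records of $X\cup Y$. With probability at least $1-27e^{-\lambda/18}$, there is a linked pair $(A,B)$ such that $A$ is a majority of $X$, $B$ is a majority of $Y$, and $A\cup B$ contains the fixed records.*

*Proof.* First ignore the fixed records, and assume $|X|\le|Y|$ by symmetry. For a majority $B$ of $Y$, let $\alpha(B)$ be the component of $G(X;B)$ that is a majority of $X$, if there is one. If there is none, the components can be grouped into two sides with at least $|X|/3$ vertices each. A union bound over the sides gives
$$\Pr[\alpha(B)\text{ undefined}]\le 2^{|X|}\exp\Big(-\theta\cdot\frac29|X|^2\cdot\frac{|Y|}2\Big)=(2e^{-\lambda/9})^{|X|}.$$
Define $\beta(A)\subseteq Y$ symmetrically. The map $\alpha$ depends on triples with two records in $X$, and $\beta$ on triples with two records in $Y$, so they are independent. The probability that $\alpha(\beta(A))$ is undefined for some majority $A$ of $X$ is therefore at most
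$$2^{|X|}\Big[(2e^{-\lambda/9})^{|Y|}+(2e^{-\lambda/9})^{|X|}\Big]\le 8e^{-\lambda/9}.$$
The last step assumes $4e^{-\lambda/9}\le1$; otherwise the bound on the probability is trivial.

Outside this event, $\alpha\circ\beta$ is a monotone map on the majorities of $X$. Its iterates from $X$ decrease to a fixed point $A$, and $(A,\beta(A))$ is linked.

Next, we include one fixed record $x$. Say $x\in X$, where the sizes of $X$ and $Y$ are again arbitrary. If $|X|=1$, it is included already. Otherwise apply the above to $X\setminus\{x\}$ and $Y$. Except with probability $8e^{-\lambda/18}$, we get a linked pair with $|A|\ge|X|/2$ and $|B|>|Y|/2$, without looking at triples that contain $x$. Except with probability $e^{-\lambda/4}$, some $\{x,a,b\}$ with $a\in A$, $b\in B$ has rung. Then $(A\cup\{x\},B)$ is a linked pair of majorities.

Any two majorities of a set intersect, so the sidewise union of such pairs is linked. A union bound over the fixed records completes the proof. □

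For an internal node $v$, put $m_v=n_{v,1}$ and $\ell_v=N_v-m_v$.

**Claim 2.** *Let $t$ have answer $ab|c$, and let $v=\mathrm{lca}(t)$. Let $X$ be the branch of $v$ containing $a,b$, and let $u$ be any node with $a,b\in L_u$ and $c\notin L_u$. Then $\mathbb E\,T_t$ is at most a constant times each of*
$$\text{(i) }\ \frac1{|X|(N_v-|X|)},\qquad\text{(ii) }\ \frac1{m_u\ell_u},\qquad\text{(iii) }\ \frac{\log n}{N_u(N_v-N_u)}.$$

*Proof.* In each case we bound $\Pr[T_t>\theta]$ and integrate over $\theta$.

(i) Apply Claim 1 to $X$ and $L_v\setminus X$, fixing $a,b,c$. By Lemma 4.2, the linked pair forces $ab|c$.

(ii) Apply Claim 1 to a largest branch of $u$ and the rest of $L_u$, fixing $a,b$. Here $\lambda=\theta m_u\ell_u$. Except with further probability $e^{-\lambda/4}$, some $\{x,y,c\}$ with $x\in A$, $y\in B$ has rung. Its answer is $xy|c$, and Lemma 4.2 gives $\mathrm{lca}'(x,y)=\mathrm{lca}'(A\cup B)$. So $a$ and $b$ are below this node and $c$ is not.

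(iii) Let $g=N_v-N_u$ and $\lambda=\theta gN_u$. Scan $z_2,\dots,z_g$ as in Lemma 4.3. While exactly $r$ records are reached, each new record is missed with probability $e^{-\theta rN_u}$, independently of the past. So the number of missed records is stochastically at most
$$\frac1{\theta N_u}\sum_{r=1}^g\frac{E_r}{r},$$
where the $E_r$ are independent exponentials of mean 1. The sum has the law of the maximum of $g$ such exponentials. Hence $\Pr[|Z|<g/2]\le ge^{-\lambda/2}$.

The set $Z$ depends only on triples with one record in $L_u$, while the edges of $G(L_u;Z)$ come from triples with two. Given $Z$ with $|Z|\ge g/2$, a union bound over cuts shows that this graph is disconnected with probability at most
$$\sum_{1\le i\le N_u/2}n^ie^{-\theta\, i\,(N_u/2)(g/2)}\le\sum_{i\ge1}(ne^{-\lambda/4})^i .$$
By Lemma 4.3, $\Pr[T_t>\theta]\le\min\{1,3ne^{-\lambda/4}\}$. □

Let $n_v(x)$ be the size of the branch of $v$ containing $x$. Fix a largest branch at each node $v$, and call the other $\ell_v$ records of $L_v$ *light* at $v$. A light record satisfies $n_v(x)\le\min\{m_v,\ell_v\}\le N_v/2$. Telescoping along the ancestors of each record gives
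$$\sum_v\ \sum_{x\text{ light at }v}\ln\frac{N_v}{n_v(x)}\le n\ln n,\qquad\text{and so}\qquad\sum_v\ell_v\le n\log_2n. \tag{1}$$

**Claim 3.** *The sum of $\mathbb E\,T_t$ over resolved triples is $O(n\min\{h,\log^2n\})$.*

*Proof.* By (i), each branch $X$ contributes $O(|X|)$. The total is $O(nh)$.

For the other bound, let $t$ have answer $ab|c$, and put $w=\mathrm{lca}(a,b)$ and $v=\mathrm{lca}(t)$. In both cases below we omit a common factor $O(\log n)$ and show that the remaining sum is $O(n\log n)$.

*Case 1: $N_w>N_v/2$.* Bounds (ii) and (iii) with $u=w$ give the term $1/(m_w\ell_w+N_w(N_v-N_w))$. Fix $w$. At most $\ell_wN_w$ pairs have lowest common ancestor $w$. There are fewer than $N_w$ choices of $c$. If we sort them by $N_v$, the $j$-th has $N_v-N_w\ge j$. So $w$ contributes at most
$$\sum_{j=1}^{N_w}\frac{\ell_wN_w}{m_w\ell_w+N_wj}\ \le\ \ell_w\ln\Big(1+\frac{N_w^2}{m_w\ell_w}\Big)\ \le\ 3\sum_{x\text{ light at }w}\ln\frac{N_w}{n_w(x)} .$$
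The last step uses $1+\rho^2\le\rho^3$ for $\rho=N_w/n_w(x)\ge2$. By (1), the total is at most $3n\ln n$.

*Case 2: $N_w\le N_v/2$.* Let $u$ be the highest ancestor of $w$, possibly $w$ itself, with $N_u\le N_v/2$. Bound (iii) gives the term $2/(N_uN_v)$. Fix $v$ and $c$. The possible sets $L_u$ are disjoint, avoid the branch of $v$ containing $c$, and contain at most $N_u^2/2$ pairs each. They contribute at most
$$\sum_u \frac{N_u}{N_v}\le\frac{N_v-n_v(c)}{N_v}.$$
Summing over $c\in L_v$ gives at most $2\ell_v$. By (1), the total is at most $2n\log_2n$. □

**Claim 4.** *The sum of $\mathbb E\,T_t$ over fans is $O(M(H)+n)$.*

*Proof.* Let $v$ be a type with branches $X_1,X_2,\dots$ of sizes $n_1\ge n_2\ge\cdots$. Let $t=\{a,b,c\}$ with $a\in X_i$, $b\in X_j$, $c\in X_l$ and $i<j<l$.

Apply Claim 1 to $X_i$ and $L_v\setminus X_i$, fixing $a,b,c$. By Lemma 4.2, the linked pair $(A,B)$ excludes $ab|c$ and $ac|b$, and $\mathrm{lca}'(t)=\mathrm{lca}'(A\cup B)$. This node is not an entity. Indeed, $G(B;A)$ has an edge, and the triple behind that edge lies in $A\cup B$ and is not an entity fan. A second application, with $X_j$, excludes $bc|a$. Only the type fan remains.

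Since $n_i(N_v-n_i)\ge n_j(N_v-n_j)\ge n_jN_v/2$, we get $\mathbb E\,T_t=O(1/(n_jN_v))$. So $v$ contributes at most a constant times
$$\sum_{i<j<l}\frac{n_in_jn_l}{n_jN_v}\le\sum_{j<l}n_l=\sum_l(l-1)n_l .$$

Now let $t$ lie in an entity $v$. Split $L_v$ into two nearly equal halves and apply Claim 1, fixing $t$. Every edge of the linked pair comes from an entity fan that meets both sides, and there is at least one edge. By transitivity, $A\cup B$ lies in one entity of $H'$. Hence $\mathbb E\,T_t=O(N_v^{-2})$, and $v$ contributes $O(N_v)$. The entities are disjoint, so they contribute $O(n)$ in total. □

**Proof of Theorem 5.2.** Combine Lemma 5.1 with Claims 3 and 4. □

### B.2 Hardness

**Proof of Theorem 5.3.** By fixing its coins, we may assume that the strategy is deterministic. Every record must occur in a query, since otherwise it could be moved. So $\mathrm{OPT}\ge n/3$.

Call a pair of records *exposed* if some query contains both. A query exposes at most three pairs. For a type $v$, let $d_{v,r}$ be the number of its branches with at least $r$ records. Then
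$$M(H)=\sum_{\text{types }v}\ \sum_{r\ge1}\binom{d_{v,r}}2 .$$
We charge the terms of $v$ to exposed pairs with lowest common ancestor $v$.

*The term $r=1$.* Nodes with $d_v=2$ contribute at most $n$ in total. If $d_v\ge3$, every two branches of $v$ must be joined by an exposed pair. Otherwise, as observed in [14], placing those two branches under a new type would change no answer received.

*The terms $r\ge2$.* Let $d=d_{v,r}\ge2$. Order the leaf positions within each branch, and let $p_i$ be the $r$-th position in branch $i$, for $i\le d$. Condition on the labels of all other positions. The remaining $d$ records, which we call *free*, are matched uniformly to $p_1,\dots,p_d$. Each of these branches also has a non-free record, so different matchings give different hierarchies.

Simulate each oracle query by questions "is $x$ at $p_i$?". Ask one for every free $x$ in the query and every branch $i\le d$ that contains a non-free record of the query, but never repeat a question. Afterwards, each free record of the query is either located or known to share its branch with no other record of the query. This determines the oracle's answer. Distinct questions answered "no" give distinct exposed pairs with lowest common ancestor $v$, each containing a free record.

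The $d!$ matchings produce a prefix-free family of answer strings, each with at most $d$ answers "yes". At most $\binom{q+d}{d}$ of the strings have at most $q$ answers "no", because padding them to exactly these counts is injective. For $d\ge40$ and $q=\lfloor d^2/40\rfloor$,
$$\binom{q+d}{d}\le(ed/20)^d\le d!/2 .$$
For $2\le d<40$, the first answer is "no" with probability at least $1/2$. In both cases the expected number of answers "no" is $\Omega(d^2)$.

An exposed pair is charged at only one node and for at most two values of $r$. Thus $\mathrm{OPT}=\Omega(M+n)$.

Finally, let $H$ be duplicate-free. It has at least $n!/\prod_vd_v!$ distinct relabellings, all equally likely. A query has at most four outcomes, and $\log_2d!\le\binom d2$. Hence $2\,\mathrm{OPT}\ge\log_2n!-M$. Since $M=O(\mathrm{OPT})$, we get $\mathrm{OPT}=\Omega(n\log n)$. □

**Proof of Theorem 5.5.** The upper bound follows from Theorem 5.2 and (1).

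For each triple $i<j<l$ seen so far, draw the arcs $l\to i$ and $l\to j$. If $ij|l$ is inferable, there is a directed path from $l$ to $j$. Otherwise, some linear order respecting the arcs puts $j$ above $l$. The caterpillar in that order agrees with all the triples seen, but not with $ij|l$.

At time $\theta$, each arc is present with probability at most $\theta n$, and arcs with different tails are independent. For $g=l-j\ge2$, the expected number of paths from $l$ to $j$ is at most
$$\sum_{r\ge1}\binom{g-1}{r-1}(\theta n)^r\le\theta n\,e^{\theta ng}.$$
At $\theta=\ln g/(2ng)$, this equals $\ln g/(2\sqrt g)<1/2$. So $\mathbb E\,T_{\{i,j,l\}}\ge\ln g/(4ng)$. Summing over $i\le n/3<j\le2n/3$ and $2\le g\le n/3$ gives $\Omega(n\log^2n)$.

For the worst-case order, begin with the triples $\{1,j,l\}$, $1<j<l$, in non-increasing order of $l-j$. When such a triple is considered, there is no path from $l$ to $j$. So all $\binom{n-1}2$ of them are probed. □

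### B.3 Bounded Merging

Let $H$ be duplicate-free. We group $R_\theta$ into *blocks*. Initially each triple is a block of weight 1. Suppose that some $r$ blocks, with $2\le r\le k$ and total weight $j$, cover at most $j+2$ records. Then replace them by their union, with weight $j$. Repeat until no such merge is possible.

At all times, a block of weight $j$ has at most $j+2$ records and owns $j$ triples of $R_\theta$ that lie inside it. No triple has two owners.

**Claim 5.** *Every triple of $\mathrm{cl}_k(R_\theta)$ lies inside a final block.*

*Proof.* We show that the set of triples inside final blocks is closed under the steps of Definition 2.5. Any $r$ final blocks with $2\le r\le k$ satisfy
$$\Big|\bigcup_i B_i\Big|\ge3+\sum_i(|B_i|-2). \tag{2}$$
In particular, two blocks share at most one record. Any two triples of a solved set are joined by a chain of its triples in which neighbours share two records. So a solved set with at least three records lies in one block.

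It remains to consider at most $k$ blocks and a triple $t$ that lies in no block. These blocks together with $t$ satisfy the hypothesis of Lemma 4.4. For subfamilies with at least two blocks this follows from (2), and for one block $B$ and $t$ it follows from $|B\cup t|\ge|B|+1$. So the true answers on these blocks are consistent with each resolved answer on $t$, and $t$ cannot be inferred. □

A known triple with two records in a final block lies in that block. The lower bound therefore also covers an engine that may consult, during a merge, every stored answer with two records in one of the hierarchies being merged.

**Claim 6.** *Let $L=\lceil3\ln n\rceil$, $K=k+L$ and $\theta=1/(68e^4nK)$. With probability $1-O(1/n)$, every final block has weight at most $L$.*

*Proof.* We may assume $n\ge L+2$. Consider the first merge that creates a weight $j>L$. Its $r\le k$ inputs have weights $s_1,\dots,s_r\le L$ with sum $j$. They lie in a set $U$ of $u=\min\{n,j+2\}$ records, and input $i$ owns $s_i$ triples inside a subset of $U$ of size $s_i+2$.

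The owned sets are disjoint and nonempty, so each such merge can be listed in $r!$ ways. The probability that one exists is at most the sum, over $j>L$ and the sequences $(s_1,\dots,s_r)$, of
$$\frac1{r!}\binom nu\prod_{i=1}^r\frac{u^{s_i+2}}{(s_i+2)!}\cdot\frac{\big(\theta(s_i+2)^3/6\big)^{s_i}}{s_i!}. \tag{3}$$
We use three estimates. First, for $1\le s\le K$, the inequalities $s+2\le3s$, $(s+2)!\ge s\cdot s!$ and $s!\ge(s/e)^s$ give
$$\frac{(s+2)^{3s}}{6^s(s+2)!\,s!}\le34^ss^{s-1}\le34^sK^{s-1}.$$
Second, $\binom nu\le(en/u)^{j+2}$, so $\binom nu u^{j+2r}\le(en)^{j+2}u^{2r}$. Third, $K^r\ge r!$, so
$$\frac{u^{2r}}{r!\,K^r}\le\Big(\frac{u^r}{r!}\Big)^2\le e^{2u}\le e^{2j+4}.$$
Hence (3) is at most $e^6n^2(34e^3nK\theta)^j$. Fewer than $2^j$ sequences have sum $j$. The total is at most $e^6n^2\sum_{j>L}e^{-j}=O(1/n)$. □

**Proof of Theorem 5.6(a).** A block of weight $j\le L$ contains at most $\binom{j+2}3\le L^2j$ triples. At the time $\theta$ of Claim 6, Claims 5 and 6 give
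$$\mathbb E\,|\mathrm{cl}_k(R_\theta)|\le\big(L^2\theta+O(1/n)\big)\binom n3=o(n^3).$$
Therefore $\sum_t\mathbb E\,T_t\ge(1-o(1))\,\theta\binom n3=\Omega(n^2/(k+\log n))$, and Lemma 5.1 applies. □

For part (b) we use the following form of the theorem of Frankston, Kahn, Narayanan and Park [13].

> There is an absolute constant $C$ with this property. Let $\Sigma$ be a random subset of a finite set. Suppose that $|\Sigma|\le b$ always, where $b\ge2$, and that $\Pr[J\subseteq\Sigma]\le q^{|J|}$ for every $J$. Keep each element independently with probability at least $Cq\ln b$. Then, with probability at least $1/2$, the kept set contains a possible value of $\Sigma$.

**Proof of Theorem 5.6(b).** Fix a node with branches $X,Y$ of size $m$. Nodes with $m<4$ contribute $O(n)$ in total, so let $m\ge4$. Put $s=\min\{\lfloor k/2\rfloor+1,\,m/2\}$. For $A\subseteq X$ and $B\subseteq Y$, call $(A,B)$ *settled* if all triples of $A\cup B$ that meet both sides are known.

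*Finding a seed.* Choose uniformly a path on $s$ records of $X$, with vertex set $A$. Independently choose one on $s$ records of $Y$, with vertex set $B$. Extend each edge of either path to a triple by an independent uniform vertex of the other path. We call the resulting set $\Sigma$ of $2s-2\le k$ triples a *seed*. It makes $(A,B)$ linked. By Lemma 4.2, applied to both sides, one $k$-wise step then settles $(A,B)$.

Any $j\le m/2$ given edges lie in the random path on $X$ with probability at most $2^j(m-j)!/m!\le(4/m)^j$. To see this, extend the path to a uniform Hamilton path of $X$. The same holds for $Y$. Each edge receives a prescribed third record with probability at most $1/s$. Hence
$$\Pr[J\subseteq\Sigma]\le\Big(\frac4{ms}\Big)^{|J|}.$$
Let $\theta_0=8C\ln(2s)/(ms)$, and suppose first that $\theta_0\le1$. In any time interval of length $\theta_0$, each triple rings with probability at least $\theta_0/2$. By [13], all triples of some seed ring in that interval with probability at least $1/2$. So a seed appears after expected time at most $2\theta_0$.

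*Growing the seed.* Let $(A,B)$ be settled, and suppose that $\{x,a,b\}$ rings, with $x\in X\setminus A$, $a\in A$ and $b\in B$. For $a'\in A$ and $b',b''\in B$, Lemma 4.2 justifies the following 2-wise steps:
$$xa|b,\ bb'|a\ \Rightarrow\ xa|b';\qquad xa|b',\ b'b''|a\ \Rightarrow\ b'b''|x;\qquad xa|b',\ aa'|b'\ \Rightarrow\ xa'|b'.$$
They settle $(A\cup\{x\},B)$. Grow the two sides alternately in this way. When the side to be grown has $i$ records, suitable triples ring at rate at least $(m-i)i^2$. So $(X,Y)$ is settled after a further expected time of at most
$$\sum_{i=s}^{m-1}\frac2{(m-i)\,i^2}=O\Big(\frac1{ms}+\frac{\log m}{m^2}\Big).$$

Thus every triple whose lowest common ancestor is this node has $\mathbb E\,T_t=O(\theta_0+m^{-2}\log m)$. This also holds when $\theta_0>1$, since $\mathbb E\,T_t\le1$ always. There are fewer than $m^3$ such triples, so the node contributes
$$O\Big(\frac{m^2\log(2s)}s+m\log m\Big)=O\Big(\frac{m^2\log k}k+m\log m\Big).$$
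For each power of two $m<n$ there are $n/(2m)$ such nodes. Summing over them and applying Lemma 5.1 gives $O(n^2\log k/k+n\log^2n)$. □
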